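# A Short Convergence Proof for Quasi-monotone Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main theorem of Nesterov and Shikhman on the subgradient method with double averaging. The assumptions and constants are unchanged: a convex objective, a prox-function strongly convex in an arbitrary norm, positive weights, and positive nondecreasing scaling coefficients. The answer of the oracle and the result of the prox-step jointly minimize one function. The theorem follows by substituting this pair into the function of the previous iteration. The same substitution covers the method with triple averaging.

**Keywords** Convex optimization · Subgradient methods · Dual averaging · Last iterate · Follow the leader

**Mathematics Subject Classification** 90C25 · 90C47 · 68Q25

## 1 Introduction

The classical estimates for subgradient schemes, including dual averaging [2], concern either the best test point or an average of the test points. Nesterov and Shikhman [1] proposed calling the oracle at the running average of the prox-points. Their *method with double averaging* has a guarantee at every test point. The central result is Theorem 3.1 of [1], from which the rate of convergence and the primal-dual applications are derived.

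The original proof uses relaxed estimate sequences. Later work in online learning [3, 4, 7] gave a more transparent route. One argument accounts for the averaging, and a second one bounds the regret of dual averaging. This is the simplest alternative to the original proof that we know.

Our goal is to show that the second argument suffices alone, if it is applied to the right function. The reason is the following:

*The oracle call and the prox-step solve the same minimization problem.*

Once this problem is written down, the recursion takes two lines. They involve no values of the objective, no averaging coefficients and no induction hypothesis. The result is a single inequality that contains both estimates of the theorem.

The gain is in the structure of the argument. The elementary facts behind it are those of the earlier proofs. Section 4 shows that, for a natural class of proofs, the required subgradient inequalities cannot be changed.

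## 2 Comparative Analysis of Existing Proofs

Let $f$ be a convex function on a closed convex set $Q$. The problem is to find

$$f_*=\min_{x\in Q}f(x). \tag{1}$$

At a test point $x_k$, the oracle returns a subgradient $g_k$, and hence an affine function

$$h_k(x)=f(x_k)+\langle g_k,x-x_k\rangle\le f(x),\qquad x\in Q .$$

Given weights $a_k>0$, scaling coefficients $\gamma_k>0$, and a prox-function $d$ with center $x_0$, put

$$A_t=\sum_{k=0}^t a_k,\qquad \psi_t(x)=\sum_{k=0}^t a_kh_k(x)+\gamma_td(x),\qquad x_t^+=\arg\min_{x\in Q}\psi_t(x).$$

We use these formulas also for $t=-1$, with $\gamma_{-1}=\gamma_0$ and empty sums equal to zero. Thus $x_{-1}^+=x_0$. Double averaging chooses the test points so that

$$A_tx_t=\sum_{k=0}^t a_kx_{k-1}^+ . \tag{2}$$

The first assertion of [1, Theorem 3.1] is

$$A_tf(x_t)\le\psi_t(x)+B_t\quad(x\in Q),\qquad B_t=\sum_{k=0}^t\frac{a_k^2\|g_k\|_*^2}{2\gamma_{k-1}}. \tag{3}$$

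The second is a joint bound on $f(x_t)-f_*$ and the distance from $x_t^+$ to a solution.

In [1], condition (3) is maintained by induction. Each step passes through a chain of minimization problems, using in turn the monotonicity of $\gamma_t$, strong convexity, the induction hypothesis, convexity of $f$, and the averaging rule. The initial step and the distance bound take two more calculations. Lyapunov and approximate duality gap analyses [8, 9] follow related scalar quantities, and they also handle the averaging rule inside the recursion. For a composite stochastic extension of the method, see [10].

The online learning route splits (3) into

$$A_tf(x_t)\le\sum_{k=0}^t a_kh_k(x_{k-1}^+)\qquad\text{and}\qquad \sum_{k=0}^t a_kh_k(x_{k-1}^+)\le\psi_t(x)+B_t. \tag{4}$$

The first inequality is a form of Cutkosky's anytime online-to-batch conversion [3] (see also [4]). The second is the regret bound for following the regularized leader [2, 5, 6]. Each has its own telescoping argument.

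Closest to our approach is the Fenchel game of Wang, Abernethy and Levy [7]. They interpret a subgradient at the averaged point as the move of a dual player who follows the leader. They bound the regret of each player and add the two bounds.

We take this interpretation from [7], but merge the two players into one. Only one recursion is then left, and it is as short as the recursion for the second inequality in (4). Its two devices are known. Testing the new minimizer in the old objective is the be-the-leader argument [11], in the strengthened form described in [5]. Treating both players as one, so that the payoff cancels by skew-symmetry, occurs in the study of fictitious play; see, e.g., [12, Appendix B]. We are not aware of an earlier proof of the theorem that combines them in this way.

**Contents** Section 3 contains the complete proof, followed by the rate of convergence and the variant with triple averaging. It uses no result from the papers above. Section 4 describes a limit to further simplification and is not needed for Sect. 3.

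**Notation** The set $Q$ lies in a finite-dimensional space $\mathbb E$ with an arbitrary norm $\|\cdot\|$. The dual norm is $\|s\|_*=\max\{\langle s,x\rangle:\|x\|\le1\}$. We write $\mathcal H$ for the set of affine functions $h$ with $h\le f$ on $Q$. In particular, $h_k\in\mathcal H$.

## 3 Multiple Averaging as Joint Minimization

As in [1], we suppose that problem (1) has a solution $x_*$ and that the prox-function has the following properties.

**Assumption 3.1** The function $d$ is nonnegative on $Q$ and vanishes at $x_0\in Q$. For each $y\in Q$ there is $\nabla d(y)\in\mathbb E^*$ such that

$$d(x)\ge d(y)+\langle\nabla d(y),x-y\rangle+\tfrac12\|x-y\|^2,\qquad x\in Q. \tag{5}$$

The minima defining the points $x_t^+$ are attained.

Strong convexity enters only through the standard growth bound at a minimizer. We include its proof, since $d$ may be nondifferentiable.

**Lemma 3.1** *For all $t\ge-1$ and $x\in Q$,*

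$$\psi_t(x)\ge\psi_t(x_t^+)+\tfrac12\gamma_t\|x-x_t^+\|^2. \tag{6}$$

*Proof* Let $y=x_t^++\lambda(x-x_t^+)$ with $0<\lambda<1$. By (5), there is $q\in\mathbb E^*$ such that

$$\psi_t(u)\ge\psi_t(y)+\langle q,u-y\rangle+\tfrac12\gamma_t\|u-y\|^2,\qquad u\in Q.$$

Since $\psi_t(y)\ge\psi_t(x_t^+)$, the choice $u=x_t^+$ gives $\langle q,x_t^+-y\rangle\le0$. Hence $\langle q,x-y\rangle\ge0$, and the choice $u=x$ gives $\psi_t(x)\ge\psi_t(x_t^+)+\frac12\gamma_t\|x-y\|^2$. Let $\lambda\to0$. □

Our target is the inequality

$$A_tf(x_t)+\tfrac12\gamma_t\|x-x_t^+\|^2\le\psi_t(x)+B_t,\qquad x\in Q, \tag{7}$$

for the following scheme of [1].

> **Method with Double Averaging** ($t\ge0$)
>
> 1. Call the oracle at $x_t$ and find the minimizer $x_t^+$ of $\psi_t$ on $Q$.
> 2. Set $x_{t+1}=(A_tx_t+a_{t+1}x_t^+)/A_{t+1}$.

Step 2 is the recursive form of (2).

**Theorem 3.1** (Nesterov and Shikhman) *Let Assumption 3.1 hold, let $a_t>0$, and let $0<\gamma_0\le\gamma_1\le\cdots$. Then, for every $t\ge0$, the method with double averaging satisfies (7) with $B_t$ given in (3). In particular, it satisfies (3) and*

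$$\frac{A_t}{\gamma_t}\bigl(f(x_t)-f_*\bigr)+\tfrac12\|x_t^+-x_*\|^2\le d(x_*)+\frac{B_t}{\gamma_t}. \tag{8}$$

*If $x_0\in\operatorname{int}Q$, then all test points lie in $\operatorname{int}Q$.*

*Proof* For $t\ge-1$, define on $\mathcal H\times Q$ the function

$$\Phi_t(h,x)=\gamma_td(x)+\sum_{k=0}^t a_k\bigl[h_k(x)-h(x_{k-1}^+)\bigr],$$

and let $\Phi_t^*$ be its minimal value. Clearly $\Phi_{-1}^*=0$. For $t\ge0$, identity (2) gives

$$\Phi_t(h,x)=\psi_t(x)-A_th(x_t).$$

Since $h(x_t)\le f(x_t)=h_t(x_t)$, *the pair $(h_t,x_t^+)$ minimizes $\Phi_t$*. By (6), for all $t\ge-1$,

$$\Phi_t(h,x)\ge\Phi_t^*+\tfrac12\gamma_t\|x-x_t^+\|^2 . \tag{9}$$

Now substitute this pair into $\Phi_{t-1}$. Put $r=\|x_t^+-x_{t-1}^+\|$. As $\gamma_td\ge\gamma_{t-1}d$, we have for every $t\ge0$

$$
\begin{aligned}
\Phi_t^*&\ge\Phi_{t-1}(h_t,x_t^+)+a_t\bigl[h_t(x_t^+)-h_t(x_{t-1}^+)\bigr]\\
&\overset{(9)}{\ge}\Phi_{t-1}^*+\tfrac12\gamma_{t-1}r^2-a_t\|g_t\|_*\,r\;\ge\;\Phi_{t-1}^*-\frac{a_t^2\|g_t\|_*^2}{2\gamma_{t-1}} .
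\end{aligned}\tag{10}
$$

Hence $\Phi_t^*\ge-B_t$, and (9) with $h=h_t$ gives (7).

Dropping the square in (7) gives (3). Taking $x=x_*$ and using $h_k(x_*)\le f_*$ gives (8). Finally, by (2), $x_t$ is a convex combination of points of $Q$ in which $x_0$ has positive weight. So it is an interior point whenever $x_0$ is. □

The primal-dual estimate and the rate of [1] follow without conjugate functions. For $R>0$, let $Q_R=\{x\in Q:\|x-x_*\|\le R\}$ and

$$s_t=\frac1{A_t}\sum_{k=0}^ta_kg_k,\qquad \|s\|_R^*=\max_{x\in Q_R}\langle s,x_*-x\rangle\ge0,\qquad G_R=\sup_{x\in Q_R}d(x).$$

**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$f(x_t)-f_*+\|s_t\|_R^*\le\frac{\gamma_tG_R+B_t}{A_t}. \tag{11}$$

*If, in addition, $a_k=1$, $\gamma_k=\gamma\sqrt{k+1}$ and $\|g_k\|_*\le L$ for all $k\ge0$, then*

$$f(x_t)-f_*+\|s_t\|_R^*\le\frac{\gamma G_R+L^2/\gamma}{\sqrt{t+1}} .$$

*Proof* We have $h_k(x)=h_k(x_*)+\langle g_k,x-x_*\rangle\le f_*+\langle g_k,x-x_*\rangle$. Therefore, for $x\in Q_R$, inequality (3) yields

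$$A_t\bigl[f(x_t)-f_*+\langle s_t,x_*-x\rangle\bigr]\le\gamma_tG_R+B_t .$$

Maximization over $Q_R$ proves (11). For the special parameters, the bound $\sum_{k=1}^tk^{-1/2}\le2\sqrt{t+1}-1$ gives

$$B_t\le\frac{L^2}{2\gamma}\Bigl(1+\sum_{k=1}^tk^{-1/2}\Bigr)\le\frac{L^2}{\gamma}\sqrt{t+1}.\qquad\square$$

In (10) we discarded the term $(\gamma_t-\gamma_{t-1})d(x_t^+)$. The second scheme of [1] makes use of it.

> **Method with Triple Averaging** ($t\ge0$)
>
> 1. Call the oracle at $x_t$ and find the minimizer $x_t^+$ of $\psi_t$ on $Q$.
> 2. Set $\hat x_t=\frac{\gamma_t}{\gamma_{t+1}}x_t^++\bigl(1-\frac{\gamma_t}{\gamma_{t+1}}\bigr)x_0$.
> 3. Set $x_{t+1}=(A_tx_t+a_{t+1}\hat x_t)/A_{t+1}$.

**Theorem 3.2** (cf. [1, Theorem 3.3]) *Under the assumptions of Theorem 3.1, all its conclusions hold for the method with triple averaging, with $B_t=\sum_{k=0}^ta_k^2\|g_k\|_*^2/(2\gamma_k)$.*

*Proof* Put $\hat x_{-1}=x_0$, and replace $x_{k-1}^+$ by $\hat x_{k-1}$ in (2) and in the definition of $\Phi_t$. The pair $(h_t,x_t^+)$ still minimizes $\Phi_t$, and (9) is unchanged. By (6) with $t=-1$, we have $d(x)\ge\frac12\|x-x_0\|^2$. With $r=\|x_t^+-\hat x_{t-1}\|$, the same substitution gives

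$$
\begin{aligned}
\Phi_t^*-\Phi_{t-1}^*&\ge\tfrac12\gamma_{t-1}\|x_t^+-x_{t-1}^+\|^2+\tfrac12(\gamma_t-\gamma_{t-1})\|x_t^+-x_0\|^2-a_t\|g_t\|_*\,r\\
&\ge\tfrac12\gamma_tr^2-a_t\|g_t\|_*\,r\;\ge\;-\frac{a_t^2\|g_t\|_*^2}{2\gamma_t}.
\end{aligned}
$$

Here, as in [1], the two squares are merged by convexity of the squared norm. The remaining steps are those of Theorem 3.1. □

## 4 Limits of Further Simplification

At iteration $k\ge1$, our proof of (3) uses convexity of $f$ once, in the form $h_k(x_{k-1})\le f(x_{k-1})$ with weight $A_{k-1}$. So do the proof in [1] and the route (4). We show that a proof which adds subgradient inequalities between test points, with fixed weights, has no other choice. Zoll and Grimmer [13, Corollary 1.4] established this kind of uniqueness for minimax optimal fixed-step methods. The statement below is an analogue for (3) with arbitrary weights $a_k$.

Let $Q=\mathbb R^n$ with the Euclidean norm, $d(x)=\frac12\|x-x_0\|^2$, and $\gamma_k\equiv\gamma$. Fix $t$ and the weights $a_k>0$. Treat the oracle answers $f_k=f(x_k)$ and $g_k$, $0\le k\le t$, as free variables. Double averaging generates the points

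$$x_i=x_0-\sum_{k<i}w_{ik}g_k,\qquad w_{ik}=\frac{a_k(A_i-A_k)}{\gamma A_i}>0. \tag{12}$$

Define $C_{ij}=f_i-h_j(x_i)$ and $S_t=\psi_t(x_t^+)+B_t-A_tf_t$. Convexity gives $C_{ij}\ge0$, and (3) says that $S_t\ge0$.

**Theorem 4.1** *In this Euclidean setting, let constants $\lambda_{ij}\ge0$ ($0\le i,j\le t$, $i\ne j$) satisfy $S_t\ge\sum\lambda_{ij}C_{ij}$ for all values of the free variables. Then $\lambda_{k-1,k}=A_{k-1}$ for $1\le k\le t$, and all other $\lambda_{ij}$ vanish.*

*Proof* Here (6) is an equality and $x_k^+-x_{k-1}^+=-a_kg_k/\gamma$. Thus the only loss in the computation (10) at step $k\ge1$ is $A_{k-1}C_{k-1,k}$, and there is none at step $0$. This gives the identity

$$S_t=\sum_{k=1}^tA_{k-1}C_{k-1,k}.$$

Put $\mu_{k-1,k}=\lambda_{k-1,k}-A_{k-1}$, and $\mu_{ij}=\lambda_{ij}$ for the other pairs. Setting all $f_k=0$, we find that

$$\sum_{i\ne j}\mu_{ij}\langle g_j,x_i-x_j\rangle$$

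is a nonnegative quadratic form in $g_0,\dots,g_t$. By (12), the coefficient of $\|g_j\|^2$ is $-\sum_{i>j}\lambda_{ij}w_{ij}$. Hence $\lambda_{ij}=0$ for $i>j$, and all diagonal coefficients vanish.

A nonnegative form with zero diagonal is zero. So, for each $j$, the sum $\sum_{i<j}\mu_{ij}(x_i-x_j)$ vanishes as a formal combination of $g_0,\dots,g_{j-1}$. The system (12) is triangular with $w_{i,i-1}>0$, so the combinations $x_i-x_j$, $i<j$, are linearly independent. Therefore all $\mu_{ij}$ are zero. □

## 5 Conclusions

The convergence theorem for double averaging follows, with its original assumptions and constants, from one comparison between consecutive minima of $\Phi_t$. In this comparison, the averaging rule is needed only to make the oracle's answer part of the minimizer. The proof has no conversion theorem, no special first iteration, and no separate calculation for the distance bound. It uses the same subgradient inequalities as its predecessors. Within the class of proofs considered in Sect. 4, this is unavoidable.
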